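\documentclass[]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Near-Optimal Convergence of Stochastic Gradient Methods\\ under the Maximal Strong Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the minimization of a smooth convex average $f$ of differentiable functions $f_i$ under the condition $\max_i\|f_i'\|\le B\|f'\|$ used by \citet{slr}. The known error bounds after $k$ samples are $O(B^2/k)$ for the basic stochastic gradient method and $O(B^4/k^2)$ with acceleration. When the $f_i$ are convex we improve these to $O(B/k)$ and $O(B^3/k^2)$, with no assumption on the smoothness of the individual $f_i$. The linear rates for strongly convex $f$ improve correspondingly. We also prove two lower bounds, valid for all methods that draw a fresh sample at each iteration. The $O(B^3/k^2)$ rate is optimal up to logarithmic factors, and without convexity of the $f_i$ the $O(B^4/k^2)$ rate cannot be improved.
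\end{abstract}

\section{Basic vs.\ Accelerated Stochastic Gradient Methods}

Our subject is the finite-sum problem
\begin{equation}
\label{eq:problem}
\min_{x\in\mathbb{R}^P} f(x):=\frac1N\sum_{i=1}^N f_i(x).
\end{equation}
Each term $f_i$ is differentiable. The average $f$ is convex, has a minimizer $x^*$, and has an $L$-Lipschitz gradient $f'$. We write $R=\|x_0-x^*\|$ for the initial distance, and call $f$ \emph{$\mu$-strongly convex} if $f-\frac\mu2\|\cdot\|^2$ is convex.

The \emph{basic} stochastic gradient method draws a uniform index $i$ at each iteration, independently of the past, and sets
\begin{equation}
\label{eq:sgd}
x_{k+1}=x_k-\alpha f_i'(x_k).
\end{equation}
Suppose that no individual gradient is more than $B$ times longer than the full gradient. \citet{slr} showed that the step size $\alpha=1/(B^2L)$ then gives
\[
\E[f(x_k)]-f(x^*)=O(B^2LR^2/k),
\]
and gives the linear rate $(1-\mu/(B^2L))^k$ under strong convexity. \emph{Accelerated} methods add momentum to~\eqref{eq:sgd}. In this way \citet{vbs} obtained
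\[
\E[f(x_k)]-f(x^*)=O(B^4LR^2/k^2),
\]
together with the linear rate $(1-B^{-2}\sqrt{\mu/L})^k$; see also \citet{gupta}. Each of these bounds charges about $B^2$ samples for one iteration of the corresponding deterministic method.

This note determines when that price is necessary. The table gives the order of the number of samples, and the entries with a section number are proved here. For convex $f$ the goal is an error of $\epsilon$, and $\kappa=LR^2/\epsilon$. For strongly convex $f$ the goal is to shrink the squared distance to $x^*$ by a constant factor, and $\kappa=L/\mu$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & arbitrary terms & convex terms\\ \hline
basic method & $B^2\kappa$ & $B\kappa$\quad(\S\ref{sec:basic})\\
accelerated method & $B^2\sqrt\kappa$ & $\min\{B\kappa,\,B^{3/2}\sqrt\kappa\}$\quad(\S\ref{sec:rates})\\
lower bound & $B^2\sqrt\kappa$\quad(\S\ref{sec:lbgeneral}) & $\min\{B\kappa,\,B^{3/2}\sqrt\kappa\}/\ln^2(B\kappa)$\quad(\S\ref{sec:lbconvex})
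\end{tabular}
\end{center}
The faster rates thus use one more hypothesis than the earlier ones, namely convexity of the terms. The left column shows that some additional hypothesis is unavoidable if the accelerated rate is to be beaten.

\section{The Maximal Strong Growth Condition}

We assume throughout that there is a constant $B\ge1$ with
\begin{equation}
\label{eq:sgc}
\max_i\|f_i'(x)\|\le B\|f'(x)\|\qquad\text{for every }x.
\end{equation}
This is the condition of \citet{slr}, and it goes back to the work of \citet{solodov} and \citet{tseng} on incremental gradient methods. The rates quoted above use only its consequence
\begin{equation}
\label{eq:ms}
\E\|f_i'(x)\|^2\le\rho\|f'(x)\|^2,\qquad\rho=B^2.
\end{equation}
\citet{mishkin} ask whether the factor $\rho$ in the accelerated sample complexity can be lowered to $\sqrt\rho$, after withdrawing a proof that it can. Under~\eqref{eq:ms} alone, convex terms do not help. Indeed, if $N=\rho$, $f_1=\rho f$ and the other terms vanish, then only one sample in $\rho$ carries any information. That example has $B=\rho$ in~\eqref{eq:sgc}, however, so it forces only a factor $B$ under the maximal condition. Our results show that the true factor is $B^2$ in general and $B^{3/2}$ for convex terms.

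Earlier improvements rely on the smoothness or the special form of the individual terms. For convex terms with $L_{\max}$-Lipschitz gradients, the basic method converges at a rate governed by $L_{\max}/\mu$ \citep{needell}. \citet{jain} and \citet{liu} accelerate this for least squares. \citet{tyurin} report a gain over the rate of \citet{vbs} when the terms have a small mean-squared smoothness constant and each sample can be evaluated at two points.

These individual constants are not controlled by $B$ and $L$. For instance, let $f(x)=x^2/2$, $f_i(0)=f_i'(0)=0$, and $f_i''=1$ outside $[1,2]$. Divide $[1,2]$ into $N$ equal intervals, and let $f_i''$ be $N$ on the $i$th interval and $0$ on the others. The terms are convex, $L=1$, and~\eqref{eq:sgc} holds with $B=2$. Yet $L_{\max}=N$ and the mean-squared smoothness constant is $\sqrt N$. The upper bounds below involve neither constant and are independent of $N$.

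\section{Gradient Properties}
\label{sec:gradient}

From here to the end of Section~\ref{sec:rates}, each $f_i$ is convex. We begin by bounding a stochastic gradient at $x$ in terms of the full gradient at \emph{any other} point $u$. Let
\[
D_i(u,x)=f_i(u)-f_i(x)-\langle f_i'(x),u-x\rangle\ge0,
\]
and let $D(u,x)=\E[D_i(u,x)]$ be the same quantity for $f$.

Choose a unit vector $q$ with $\langle f_i'(x),q\rangle=\|f_i'(x)\|$. For $s\ge0$, condition~\eqref{eq:sgc} and the Lipschitz property of $f'$ give $\|f_i'(u+sq)\|\le B\|f'(u)\|+BLs$. Integrating over $0\le s\le t$ yields
\[
f_i(u+tq)\le f_i(u)+tB\|f'(u)\|+\frac{BLt^2}{2}.
\]
The tangent plane of $f_i$ at $x$ bounds the same value from below,
\[
f_i(u+tq)\ge f_i(u)-D_i(u,x)+t\|f_i'(x)\|.
\]
We compare the two bounds, divide by $t$, and take the infimum over $t>0$ to get
\begin{equation}
\label{eq:key}
\|f_i'(x)\|\le B\|f'(u)\|+\sqrt{2BL\,D_i(u,x)}.
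\end{equation}
Squaring and averaging, we have for all $x$ and $u$ that
\begin{equation}
\label{eq:moment}
\E\|f_i'(x)\|^2\le 2B^2\|f'(u)\|^2+4BL\,D(u,x).
\end{equation}
The factor $B^2$ now multiplies the gradient at a point that we may choose in the analysis, while $L$ is multiplied only by $B$. For $u=x^*$, inequality~\eqref{eq:key} is the characteristic inequality for convex functions with a quadratic upper bound, studied by \citet{goujaud}. The next section follows their use of it.

\section{Convergence with a Longer Constant Step}
\label{sec:basic}

We first show that the basic method admits the step size $\alpha=1/(BL)$, which improves both rates of \citet{slr} by a factor of $B$. With this step size,~\eqref{eq:key} gives $\alpha^2\|f_i'(x_k)\|^2\le2\alpha D_i(x^*,x_k)$. Whichever index is drawn, we therefore have
\begin{align*}
\|x_{k+1}-x^*\|^2&=\|x_k-x^*\|^2-2\alpha\big(f_i(x_k)-f_i(x^*)+D_i(x^*,x_k)\big)+\alpha^2\|f_i'(x_k)\|^2\\
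&\le\|x_k-x^*\|^2-2\alpha\big(f_i(x_k)-f_i(x^*)\big).
\end{align*}
Averaging over $i$ turns the last difference into $f(x_k)-f(x^*)$. If $f$ is $\mu$-strongly convex this is at least $\frac\mu2\|x_k-x^*\|^2$, and so
\begin{equation}
\label{eq:basiclinear}
\E[f(x_k)]-f(x^*)\le\frac L2\,\E\|x_k-x^*\|^2\le\frac{LR^2}{2}\left(1-\frac{\mu}{BL}\right)^k.
\end{equation}
If $f$ is only convex, we sum over the iterations and apply Jensen's inequality. This gives a bound for the averaged iterate,
\begin{equation}
\label{eq:basicsub}
\E\Big[f\Big(\frac1k\sum_{j=0}^{k-1}x_j\Big)\Big]-f(x^*)\le\frac{BLR^2}{2k}.
\end{equation}

\section{Upper Bound on Accelerated Progress}

The accelerated method also uses a step of order $1/(BL)$ and one sample per iteration. Its parameters are $m=8B^2$, $\alpha=1/(8BL)$, and
\[
A_k=\frac{\alpha(k+m)(k+m+1)}{8m},\qquad a_k=\frac{\alpha(k+m+1)}{2m},\qquad c_k=\frac{A_k}{m+1},\qquad\beta_k=\frac{A_k-c_k}{A_{k+1}}.
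\]
They satisfy $A_{k+1}=A_k+a_k/2$ and $0<\beta_k<1$. Starting from $z_0=x_0$, the iteration is
\begin{equation}
\label{eq:acc}
\begin{aligned}
y_k&=\frac{c_kx_k+a_kz_k}{c_k+a_k},\\
x_{k+1}&=\beta_kx_k+(1-\beta_k)y_k-\alpha f_i'(y_k),\\
z_{k+1}&=z_k-a_kf_i'(y_k),
\end{aligned}
\end{equation}
with the same random $i$ in the last two lines.

A step of this length need not decrease $f$ in expectation, so we measure progress with the Moreau envelope
\[
\phi(x)=\min_u\Big\{f(u)+\frac1{2\tau}\|x-u\|^2\Big\},\qquad\tau=m\alpha=\frac BL.
\]
The method never evaluates $\phi$. Using the envelope as a potential for stochastic methods is an idea of \citet{davis}. Using the coupling between iterates to cancel a term $D(u,y_k)$ in the variance is an idea of \citet{katyusha}.

To lighten the notation, shift $f$ so that $f(x^*)=0$. Condition on the first $k$ samples, let $u$ attain the minimum in $\phi(x_k)$, and put
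\[
v=f'(u),\qquad g=f'(y_k),\qquad V=\E\|f_i'(y_k)\|^2.
\]
Optimality of $u$ gives $x_k=u+\tau v$ and $\phi(x_k)=f(u)+\frac\tau2\|v\|^2$.

Consider first the update of $z_k$. Since $a_k(z_k-y_k)=c_k(y_k-x_k)$, convexity gives
\begin{align*}
a_k\langle g,z_k-x^*\rangle&=a_k\langle g,y_k-x^*\rangle+c_k\langle g,y_k-u\rangle-c_k\tau\langle g,v\rangle\\
&\ge a_kf(y_k)+c_k\big(f(y_k)-f(u)+D(u,y_k)\big)-c_k\tau\langle g,v\rangle.
\end{align*}
Expanding the square and substituting $f(u)=\phi(x_k)-\frac\tau2\|v\|^2$, we obtain
\begin{equation}
\label{eq:zstep}
\begin{aligned}
\tfrac12\E\|z_{k+1}-x^*\|^2&\le\tfrac12\|z_k-x^*\|^2-(a_k+c_k)f(y_k)+c_k\phi(x_k)\\
&\qquad-c_k\Big(D(u,y_k)+\frac\tau2\|v\|^2\Big)+c_k\tau\langle g,v\rangle+\frac{a_k^2}{2}V.
\end{aligned}
\end{equation}
For the update of $x_k$, we use $\beta_ku+(1-\beta_k)y_k$ as a candidate in the minimum defining $\phi(x_{k+1})$. This gives
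\[
\phi(x_{k+1})\le\beta_kf(u)+(1-\beta_k)f(y_k)+\frac1{2\tau}\|\beta_k\tau v-\alpha f_i'(y_k)\|^2.
\]
Now take the expectation, use $\beta_k^2\le\beta_k$, and multiply by $A_{k+1}$. Because $A_{k+1}(1-\beta_k)=c_k+a_k/2$ and $A_{k+1}\beta_k\alpha=mc_k\alpha=c_k\tau$, the result is
\begin{equation}
\label{eq:xstep}
A_{k+1}\E[\phi(x_{k+1})]\le(A_k-c_k)\phi(x_k)+\Big(c_k+\frac{a_k}2\Big)f(y_k)-c_k\tau\langle g,v\rangle+\frac{\alpha A_{k+1}}{2m}V.
\end{equation}

\section{Descent Property of the Potential}

We next show that the non-negative potential $\Psi_k=A_k\phi(x_k)+\frac12\|z_k-x^*\|^2$ decreases in expectation. The inner products cancel when we add~\eqref{eq:zstep} and~\eqref{eq:xstep}, leaving
\[
\E[\Psi_{k+1}]\le\Psi_k-\frac{a_k}2f(y_k)-c_k\Big(D(u,y_k)+\frac\tau2\|v\|^2\Big)+\Big(\frac{a_k^2}2+\frac{\alpha A_{k+1}}{2m}\Big)V.
\]
With our values of $\alpha$ and $\tau$, the bound~\eqref{eq:moment} reads
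\[
V\le\frac1{2\alpha}\Big(D(u,y_k)+\frac\tau2\|v\|^2\Big).
\]
Moreover, $m\ge8$ implies that
\[
\frac1{c_k}\Big(\frac{a_k^2}{4\alpha}+\frac{A_{k+1}}{4m}\Big)=\frac{m+1}{2m}\cdot\frac{k+m+1}{k+m}+\frac{m+1}{4m}\cdot\frac{k+m+2}{k+m}\le\frac{81}{128}+\frac{45}{128}<1.
\]
The term containing $V$ is therefore absorbed by the one before it, and
\begin{equation}
\label{eq:descent}
\E[\Psi_{k+1}]\le\Psi_k-\frac{a_k}2f(y_k).
\end{equation}

\section{Accelerated Convergence for Convex and Strongly Convex Objectives}
\label{sec:rates}

We now derive the rates for the weighted average $\bar y_k=\sum_{j<k}a_jy_j/\sum_{j<k}a_j$. Taking total expectations in~\eqref{eq:descent}, summing, and using Jensen's inequality gives $(A_k-A_0)\E[f(\bar y_k)]\le\Psi_0$. Since $\phi(x_0)\le R^2/(2\tau)$, we have
\[
\Psi_0\le\Big(\frac{m+1}{8m}+1\Big)\frac{R^2}2\le\frac{73}{128}R^2,\qquad A_k-A_0=\frac{k(k+16B^2+1)}{512B^3L}.
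\]
Thus, under~\eqref{eq:sgc} and with convex terms, method~\eqref{eq:acc} satisfies for every $k\ge1$
\begin{equation}
\label{eq:main}
\boxed{\;\E[f(\bar y_k)]-f(x^*)\le\frac{292\,B^3L\,\|x_0-x^*\|^2}{k(k+16B^2)}.\;}
\end{equation}
This has the order of~\eqref{eq:basicsub} for $k\le B^2$, and it is $O(B^3LR^2/k^2)$ for all $k$.

If $f$ is $\mu$-strongly convex, then $\|x_0-x^*\|^2\le\frac2\mu(f(x_0)-f(x^*))$. With $\kappa=L/\mu$, the bound~\eqref{eq:main} halves the error once $k(k+16B^2)\ge1168B^3\kappa$. This holds after
\[
T=\big\lceil\min\{73B\kappa,\ 35B^{3/2}\sqrt\kappa\}\big\rceil
\]
iterations. We restart the method from $\bar y_T$ every $T$ iterations, and let $\hat x_k$ be the latest starting point after $k$ samples. Applying the halving bound conditionally to each run gives the linear rate
\begin{equation}
\label{eq:mainlinear}
\E[f(\hat x_k)]-f(x^*)\le2^{-\lfloor k/T\rfloor}\,[f(x_0)-f(x^*)].
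\end{equation}

These rates tolerate some non-convexity. Suppose only that each $f_i+\gamma f$ is convex for some $\gamma\ge0$. The convex functions $\tilde f_i=(f_i+\gamma f)/(1+\gamma)$ average to $f$ and satisfy~\eqref{eq:sgc} with constant $(B+\gamma)/(1+\gamma)$. Comparing variances gives $\E\|f_i'\|^2\le(1+\gamma)^2\E\|\tilde f_i'\|^2$. Hence~\eqref{eq:moment} holds with $(B,L)$ replaced by $(B+\gamma,(1+\gamma)L)$. The proofs of~\eqref{eq:main} and~\eqref{eq:mainlinear} use convexity of the terms only through~\eqref{eq:moment}, so both hold after the same replacement. They improve on \citet{vbs} whenever $1+\gamma\ll B$.

\section{Limits on the Rate of Convergence}
\label{sec:hard}

A \emph{$k$-sample method} starts at $x_0=0$ and works in $k$ rounds. In each round it chooses any point $x$, as a measurable function of its past observations and its own random seed. A fresh uniform index $i$ is then drawn, and the method observes $i$, $f_i(x)$ and $f_i'(x)$. At the end it outputs any point $\hat x$.

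In the remaining sections we prove the following, for an absolute constant $C$. Let $L,R>0$, let $B,\kappa\ge C$, and suppose that either
\begin{equation}
\label{eq:casea}
\kappa\ge C\ln^2(B\kappa)\quad\text{and}\quad k\le\frac{\min\{B\kappa,\ B^{3/2}\sqrt\kappa\}}{C\ln^2(B\kappa)},
\end{equation}
or
\begin{equation}
\label{eq:caseb}
k\le B^2\sqrt\kappa/C.
\end{equation}
\emph{Then there are $N$ and $P$ such that, for every $k$-sample method, some problem~\eqref{eq:problem} satisfies~\eqref{eq:sgc}, has an $(L/\kappa)$-strongly convex objective with $L$-Lipschitz gradient and $\|x^*\|=R$, and forces}
\begin{equation}
\label{eq:lower}
\E\|\hat x-x^*\|^2\ge\frac{R^2}{10},\qquad\text{and hence}\qquad\E[f(\hat x)]-f(x^*)\ge\frac{LR^2}{20\kappa}.
\end{equation}
\emph{In case~\eqref{eq:casea} all the terms $f_i$ are convex.}

Taking $\kappa$ proportional to $LR^2/\epsilon$ gives the lower bounds for convex objectives. For strongly convex objectives the statement concerns a constant-factor reduction, and we do not claim an additional factor $\ln(1/\epsilon)$. Rescaling $x$ and $f$ adjusts $R$ and $L$ freely, so only $B$ and the condition number need to be tracked.

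Both cases start from a smoothed maximum of affine functions, in the tradition of \citet{ny} and \citet{guzman}. The symbols introduced from here on are unrelated to those of method~\eqref{eq:acc}. Fix a real $b\ge1$ and integers $n\ge2b$ and $K\ge1$, and put $d=nK$. We index the coordinates of $\mathbb{R}^d$ by a \emph{level} $l\le K$ and a \emph{column} $j\le n$. Let $\omega(p)$ be either $\ln(1+d^2p)$ or identically zero. For a set $S$ of columns, put
\[
(\zeta_j,c_j)=(2,1)\ \text{ if }j\in S,\qquad(\zeta_j,c_j)=(0,1/b)\ \text{ if }j\notin S.
\]
Writing $p_l=\sum_jw_{lj}$ for the weight of level $l$, define
\[
G_S(y)=\max_{w\ge0,\ \sum_lp_l\le1}\ \Big\{\sum_{l,j}\Big(w_{lj}(y_{lj}+\zeta_j)-\frac{w_{lj}^2}{2c_j}\Big)-\sum_l\int_0^{p_l}\omega(p)\,dp\Big\}.
\]
This is the conjugate of a function that is $1$-strongly convex in the norm $(\sum w_{lj}^2/c_j)^{1/2}$. It is therefore convex and differentiable, its gradient is the maximizer $w$, and
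\begin{equation}
\label{eq:Gsmooth}
G_S(y+\Delta)\le G_S(y)+\langle w,\Delta\rangle+\frac12\sum_{l,j}c_j\Delta_{lj}^2.
\end{equation}
The optimality conditions provide a multiplier $t\ge0$, with $\sum_lp_l=1$ whenever $t>0$, such that
\begin{equation}
\label{eq:kkt}
w_{lj}=c_j\big(y_{lj}+\zeta_j-t-\omega(p_l)\big)_+\ \ge\ \frac{y_{lj}-t-\omega(p_l)}{b}.
\end{equation}

Let $\bar z$ be the mean of the entries of $z\in\mathbb{R}^d$, and let $Mz=z-\frac{\bar z}2\one$. The matrix $M$ is symmetric with eigenvalues $1/2$ and $1$. Set
\[
\Lambda=\omega(1)+4,\qquad a_{lj}=(K+1-l)\Lambda,\qquad\theta=4K\Lambda,\qquad z^*=\theta\one,\qquad\nu=\frac1{2d\theta},
\]
and define
\[
H_S(z)=G_S(a-Mz)-\frac{\bar z}2,\qquad F_S(z)=\frac\nu2\|z\|^2+H_S(z).
\]
If $w$ is the maximizer at $y=a-Mz$, then
\[
H_S'(z)=-Mw-\frac{\one}{2d},\qquad\|H_S'(z)\|\le2,\qquad F_S'(z)=\nu(z-z^*)-Mw.
\]

We need two properties of these functions. The first bounds the average gradient from below. At $z^*$ every entry of $y$ is at most $-K\Lambda\le-4$, while by~\eqref{eq:kkt} a non-zero $w$ requires an entry larger than $-2$. Thus $w=0$ at $z^*$, so $z^*$ minimizes every $F_S$, and
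\begin{equation}
\label{eq:far}
w\ne0\quad\Longrightarrow\quad\nu\|z-z^*\|\ge\nu(K\Lambda-2)\ge\frac1{16d}.
\end{equation}
Convexity of $z\mapsto G_S(a-Mz)$ also gives $\langle-Mw,z-z^*\rangle\ge0$. Consequently, if $F$ is any average of functions $F_S$ and $\bar w$ is the corresponding average of the maximizers, then
\begin{equation}
\label{eq:nocancel}
\|F'(z)\|\ge\max\big\{\nu\|z-z^*\|,\ \tfrac12\|\bar w\|\big\}.
\end{equation}

The second property limits what a gradient can reveal. A \emph{state} is a pair $(l,A)$, where $l\le K$ and $A$ is a set of at most $n/2$ columns. Its \emph{known} coordinates are those of the levels before $l$, together with $(l,j)$ for $j\in A$. We claim that, if all unknown coordinates of $z$ lie in $[-\frac12,\frac12]$, then
\begin{equation}
\label{eq:local}
\begin{aligned}
&H_S'(z)\text{ vanishes on all levels after }l,\text{ and}\\
&\text{if }S\not\subseteq A,\text{ it also vanishes at }(l,j)\text{ for all }j\notin A\cup S.
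\end{aligned}
\end{equation}
To see this, put $Y=(K+1-l)\Lambda+\bar z/2$. Level $l$ has at least $b$ unknown coordinates, and each has $|y_{lj}-Y|\le\frac12$. One of them has weight at most $1/b$, so~\eqref{eq:kkt} gives
\[
t\ge Y-\tfrac32-\omega(1)=Y-\Lambda+\tfrac52.
\]
On later levels, each entry of $y$ plus its $\zeta_j$ is at most $Y-\Lambda+\frac52$, so $w$ vanishes there. If there is a column $j_0\in S\setminus A$, then $w_{lj_0}\le1$ gives $t+\omega(p_l)\ge y_{lj_0}+1\ge Y+\frac12$. In that case $w_{lj}=0$ for $j\notin A\cup S$.

It remains to check that $t>0$, since the weights then sum to one and $H_S'(z)=-w$. If $\bar z\ge0$, then $Y\ge\Lambda$ and $t\ge\frac52$. If $\bar z<0$, then the mean entry of $y$ is at least $\Lambda$. Summing~\eqref{eq:kkt} with $t=0$ would then give a total weight of at least $4d/b>1$, which is impossible.

\section{Hiding the Coordinates}
\label{sec:hide}

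We now show that slow discovery of coordinates implies~\eqref{eq:lower} for every method. The tools are a random rotation and a bounded change of variables, as in \citet{ws}, \citet{carmon} and \citet{arjevani}.

Let $h_1,\dots,h_N$ be differentiable functions on $\mathbb{R}^d$ with bounded gradients. Assume that their average $h$ is an average of functions $H_S$ and has a $(2/b)$-Lipschitz gradient. Put $F=\frac\nu2\|\cdot\|^2+h$, and assume the following for some $B\ge2$ and $0<\delta\le\frac12$.
\begin{itemize}
\item[(G)] For all $i$ and $z$, $\|h_i'(z)-h'(z)\|\le(B-1)\|F'(z)\|$.
\item[(H)] With probability at least $3/4$, the sampled indices $i_1,\dots,i_k$ determine sets of coordinates $\emptyset=I_0\subseteq\dots\subseteq I_k$, with $|I_k|\le3d/4$, that have this property. On the box
\[
Z_{s-1}=\{z:\ |z_{lj}|<\delta\text{ for all }(l,j)\notin I_{s-1}\},
\]
the function $h_{i_s}$ depends only on the coordinates in $I_s$, for each $s\le k$.
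\end{itemize}
We will obtain~\eqref{eq:lower} for a problem that satisfies~\eqref{eq:sgc} and has condition number at most
\begin{equation}
\label{eq:cond}
C_1nK^2\Lambda/b.
\end{equation}
Here and below $C_0,C_1,\dots\ge1$ are absolute constants. The terms of the problem will be convex if each $h_i$ is one of the $H_S$.

Fix a smooth $\chi:\mathbb{R}\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. For a radius $\varrho$, let $\pi(x)=\chi(\|x\|^2/\varrho^2)\,x$. In every dimension, $\|\pi\|\le2\varrho$, and the Jacobian of $\pi$ has norm at most $C_0$ and is $(C_0/\varrho)$-Lipschitz. Given a $P\times d$ matrix $U$ with orthonormal columns, define
\[
f_i(x)=\frac\nu2\|x\|^2+h_i(U^\top\pi(x)).
\]
We take $\varrho$ larger than each of $2\|z^*\|$, $4C_0/\nu$ and $3C_0\sup_{i,z}\|h_i'(z)\|/\nu$. This choice does not depend on $P$.

The first-order Taylor remainder of $\pi$ has norm at most $C_0\|\Delta\|^2/(2\varrho)$. Since $h$ is convex with $\|h'\|\le2$, it follows that
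\[
\frac\nu4\|\Delta\|^2\le f(x+\Delta)-f(x)-\langle f'(x),\Delta\rangle\le\Big(\frac{C_0^2}b+\frac{3\nu}4\Big)\|\Delta\|^2.
\]
As $1/\nu=8nK^2\Lambda$, this proves~\eqref{eq:cond}. The left inequality also holds for $f_i$ when $h_i=H_S$, so such a term is convex. The minimizer of $f$ is $x^*=Uz^*$.

For $\|x\|\le\varrho$ and $z=U^\top x$, we have $U^\top f'(x)=F'(z)$ and $f_i'(x)-f'(x)=U(h_i'(z)-h'(z))$. Thus (G) gives~\eqref{eq:sgc} in this ball. For $\|x\|>\varrho$, each $f_i'(x)$ is within $\nu\|x\|/3$ of $\nu x$, so $\|f_i'(x)\|\le2\|f'(x)\|$. Hence~\eqref{eq:sgc} holds everywhere.

Now draw $U$ uniformly at random. Condition on the method's seed and on a sequence of indices for which (H) succeeds. Consider an auxiliary run in which the $s$th answer is computed after setting to zero the columns of $U$ outside $I_s$. Call its queries $x^{(1)},\dots,x^{(k)}$ and its output $x^{(k+1)}$. The point $x^{(s)}$ depends only on the columns of $U$ in $I_{s-1}$. Given those, any other column $U_{lj}$ is uniform on the unit sphere of a subspace of dimension at least $P-d$. Markov's inequality gives
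\[
\Pr\big(|\langle U_{lj},\pi(x^{(s)})\rangle|\ge\delta\big)\le\frac{4\varrho^2}{\delta^2(P-d)}.
\]
For large $P$, a union bound shows that with probability at least $3/4$ we have $U^\top\pi(x^{(s)})\in Z_{s-1}$ for all $s\le k+1$. On this event, (H) shows that the true and auxiliary terms agree near each query. By induction on $s$, the auxiliary run is then the true run.

On the same event, either $\|\hat x\|>\varrho\ge2\|x^*\|$, or at least $d/4$ entries of $U^\top\hat x$ lie in $[-\frac12,\frac12]$. Since $\theta\ge16$, both alternatives imply
\[
\|\hat x-x^*\|^2\ge\frac d4\Big(\theta-\frac12\Big)^2\ge\frac{\|x^*\|^2}5.
\]
The overall probability is at least $9/16$, so some fixed $U$ satisfies~\eqref{eq:lower}.

\section{Lower Bound for Convex Terms}
\label{sec:lbconvex}

We now prove~\eqref{eq:lower} in case~\eqref{eq:casea}. Take $\omega(p)=\ln(1+d^2p)$, $\delta=\frac12$ and $r=\lceil\log_2n\rceil$, and assume that $rb\le n\le b^2$. The $h_i$ are the functions $H_S$ with $|S|=r$. Each $c_j$ has mean at most $r/n+1/b\le2/b$, so averaging~\eqref{eq:Gsmooth} shows that $h'$ is $(2/b)$-Lipschitz.

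The main task is (G), which must hold for every $S$, including atypical ones. Fix $z$ and $S$, with associated $w$, $p$ and $t$. Let $\tilde w$, $\tilde p$ and $\tilde t$ be the same quantities for a random set of size $r$, so that $\bar w=\E[\tilde w]$. We claim that
\begin{equation}
\label{eq:weights}
\|w\|\le e^7\big(2b\|\bar w\|+1/d\big).
\end{equation}
Since $\|w\|\le1$, we may assume that $\|\bar w\|\le1/(6b)$.

We first compare the multipliers. Let $J$ be the set of coordinates with $w_{lj}>1/b$, so that $|J|\le b$. Suppose that $\tilde t\ge t+4$. Then $\tilde w$ has total weight one, and at least half of it lies on levels with $\tilde p_l\ge p_l/2$. On such a level $\omega(\tilde p_l)\ge\omega(p_l)-1$. By~\eqref{eq:kkt}, any coordinate there with $\tilde w_{lj}>0$ satisfies
\[
y_{lj}>\tilde t+\omega(\tilde p_l)-2\ge t+\omega(p_l)+1,
\]
and hence belongs to $J$. So $\tilde w$ puts weight at least $\frac12$ on $J$, and Markov's inequality gives
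\[
\Pr(\tilde t\ge t+4)\le2\sum_{(l,j)\in J}\bar w_{lj}\le2b\|\bar w\|\le\frac13.
\]

We next compare the weights of each level. If $p_l>0$, pick $j$ with $w_{lj}>0$, so that $y_{lj}>t+\omega(p_l)-2$. Markov's inequality gives $\Pr(\tilde w_{lj}>1/b)\le\frac16$. With probability at least $\frac12$ we therefore have both $\tilde t<t+4$ and $\tilde w_{lj}\le1/b$, and then~\eqref{eq:kkt} yields
\[
\omega(\tilde p_l)\ge y_{lj}-\tilde t-1\ge\omega(p_l)-7.
\]
By the definition of $\omega$, this implies $\tilde p_l\ge e^{-7}p_l-d^{-2}$. It follows that $p_l\le e^7(2\E[\tilde p_l]+d^{-2})$ for every $l$. Finally, $\|w\|\le\|p\|$, and $\|\E[\tilde p]\|\le\sqrt n\|\bar w\|\le b\|\bar w\|$ by the Cauchy--Schwarz inequality. This proves~\eqref{eq:weights}.

Combining~\eqref{eq:weights} with~\eqref{eq:far} and~\eqref{eq:nocancel} gives $\|w\|\le e^7(4b+16)\|F'(z)\|$, which is trivial if $w=0$. Therefore
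\[
\|H_S'(z)-h'(z)\|\le\|w\|+\|\bar w\|\le C_2b\|F'(z)\|,
\]
and (G) holds when $b=(B-1)/C_2$.

For (H), start in the state $(1,\emptyset)$. When $S$ is drawn in state $(l,A)$, we \emph{advance} to $(l+1,\emptyset)$ if $S\subseteq A$ or $|A\cup S|>n/2$. Otherwise we move to $(l,A\cup S)$. The process stops if it passes level $K$. In each round, the event $S\subseteq A$ has conditional probability at most $2^{-r}\le1/n$. An advance for the other reason takes more than $n/(2r)$ rounds on the current level. The expected number of advances in $k$ rounds is thus at most $3rk/n$. If
\begin{equation}
\label{eq:budget}
k\le\frac{nK}{24r},
\end{equation}
then with probability at least $3/4$ there are fewer than $K/2$ advances. In that case more than $K/2$ levels remain at least half unknown. Let $I_s$ be the set of known coordinates after round $s$. Then $|I_k|\le3d/4$, and~\eqref{eq:local} gives (H).

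It remains to choose $n$ and $K$. With $\lambda=\ln(B\kappa)$, set
\[
Q=\frac{\kappa}{3C_1\lambda},\qquad n=\lfloor b\min\{b,Q\}\rfloor,\qquad K=\big\lfloor\sqrt{bQ/n}\big\rfloor\ge1.
\]
Then $d\le nK^2\le bQ\le B\kappa$, so $\Lambda\le3\lambda$ and $r\le2\lambda$ once $C$ is large. The condition number~\eqref{eq:cond} is thus at most $\kappa$. We have $n\le b^2$ by definition, and $n\ge rb\ge2b$ for large $C$. Indeed, if $Q\le b$ this follows from $Q\ge C\lambda/(3C_1)$, and if $Q>b$ it follows from $n=\lfloor b^2\rfloor$ and $r\le2\log_2b+1$. Lastly,
\[
nK\ge\tfrac12\sqrt{nbQ}\ge\tfrac13\min\{bQ,\ b^{3/2}\sqrt Q\},
\]
so~\eqref{eq:casea} implies~\eqref{eq:budget} for large $C$. Section~\ref{sec:hide} now gives~\eqref{eq:lower} with convex terms. Up to a factor $\ln^2(B\kappa)$ in the number of samples, method~\eqref{eq:acc} is therefore optimal. The same is true of the basic method with step size $1/(BL)$ when $\kappa\le B$.

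\section{Lower Bound for Arbitrary Terms}
\label{sec:lbgeneral}

Finally we prove~\eqref{eq:lower} in case~\eqref{eq:caseb}, where the assumptions are exactly those of \citet{slr}. Take $\omega=0$, $b=n/2$ and $h=H_\emptyset$, so that $\Lambda=4$ and $h'$ is $(1/b)$-Lipschitz. By~\eqref{eq:kkt}, nearby coordinates of one level have nearby partial derivatives,
\begin{equation}
\label{eq:symmetry}
|\partial_{lj}F(z)-\partial_{lj'}F(z)|\le2|z_{lj}-z_{lj'}|.
\end{equation}
Since the terms need not be convex, we can alter their gradients at a very small scale $\delta$. Define $\xi:\mathbb{R}^d\to\mathbb{R}^d$ by
\[
\xi_{lj}(z)=\sigma_l(z)\,z_{lj}\,\chi(z_{lj}/\delta),\qquad\sigma_l(z)=1-\chi\Big(\frac4n\sum_{j'}\chi\big(z_{lj'}/\sqrt\delta\big)\Big).
\]
The switch $\sigma_l$ equals one if at least half of the entries of level $l$ lie in $[-\sqrt\delta,\sqrt\delta]$. It equals zero unless more than a quarter of them lie in $(-2\sqrt\delta,2\sqrt\delta)$. Let $\xi^j$ agree with $\xi$ in column $j$ and vanish elsewhere, and put
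\[
g_j(z)=h(z-\xi)+n\big[h(z-\xi+\xi^j)-h(z-\xi)\big],\qquad\psi=h-\frac1n\sum_{j=1}^ng_j.
\]
The terms are indexed by pairs $(j,q)$ with $j\le n$ and $q\le d$. We set $h_{(j,1)}=g_j+d\psi$, and $h_{(j,q)}=g_j$ for $q>1$. They are continuously differentiable with bounded gradients, and their average is exactly $h$.

We first verify (G). In this argument, constants in $O(\cdot)$ may depend on $n$ and $K$, but not on $z$ or $\delta$. We have $\xi=O(\delta)$, and the Jacobian of $\xi$ is $W+O(\sqrt\delta)$. Here $W$ is diagonal, with entries
\[
W_{lj}=\sigma_l(z)\Big(\chi(z_{lj}/\delta)+\frac{z_{lj}}\delta\chi'(z_{lj}/\delta)\Big),\qquad|W_{lj}|\le C_3.
\]
Let $W^j$ retain only the entries $W_{lj}$, $l\le K$. Because $h'$ is bounded and Lipschitz, the chain rule gives
\[
g_j'(z)=h'(z)+(nW^j-W)h'(z)+O(\sqrt\delta).
\]
The middle term averages to zero over $j$, so $\psi'=O(\sqrt\delta)$. Since $Wz$ and $W^jz$ are $O(\delta)$, we obtain
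\begin{equation}
\label{eq:noise}
h_{(j,q)}'(z)-h'(z)=(nW^j-W)F'(z)+O(\sqrt\delta).
\end{equation}
If $W_{lj}\ne0$, then more than $n/4$ entries of level $l$ are within $4\sqrt\delta$ of $z_{lj}$. Applying~\eqref{eq:symmetry} to the one with the smallest absolute partial derivative gives
\[
|\partial_{lj}F(z)|\le\frac2{\sqrt n}\Big(\sum_{j'}\partial_{lj'}F(z)^2\Big)^{1/2}+O(\sqrt\delta).
\]
The norm of~\eqref{eq:noise} is therefore at most $C_3(2\sqrt n+1)\|F'(z)\|+O(\sqrt\delta)$.

If all entries of $z$ exceed $2\delta$ in absolute value, then $\xi$ vanishes near $z$ and the left side of~\eqref{eq:noise} is zero. Otherwise $\|z-z^*\|\ge1$, so $\|F'(z)\|\ge\nu$ by~\eqref{eq:nocancel}. For small enough $\delta$ this absorbs the $O(\sqrt\delta)$ term. In all cases,
\[
\|h_{(j,q)}'(z)-h'(z)\|\le C_4\sqrt n\,\|F'(z)\|,
\]
and (G) holds when $n=\lfloor(B-1)^2/C_4^2\rfloor$.

For (H), consider a state $(l,A)$ and the box on which its unknown coordinates are smaller than $\delta$ in absolute value. On this box the switches of level $l$ and of all later levels equal one, and the earlier switches involve only known coordinates. Hence $z-\xi$ is a function of the known coordinates, and it vanishes on the unknown ones. The vector $z-\xi+\xi^j$ is obtained from it by restoring column $j$ of $z$. This vector lies in the same box, where by~\eqref{eq:local} the function $h$ does not depend on the levels after $l$. So $g_j$ depends only on the known coordinates and on $z_{lj}$.

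When $(j,q)$ is drawn, we therefore add $j$ to $A$, and we advance to $(l+1,\emptyset)$ once $|A|>n/2$. If $k\le nK/24$, there are at most $K/12$ advances, and the probability of ever drawing $q=1$ is at most $k/d\le1/24$. This gives (H).

The condition number~\eqref{eq:cond} is now at most $8C_1K^2$, so we take $K=\lfloor\sqrt{\kappa/(8C_1)}\rfloor$. For large $C$ we have $n\ge2$, $K\ge1$ and $nK/24\ge B^2\sqrt\kappa/C$, and Section~\ref{sec:hide} gives~\eqref{eq:lower}. Thus the $B^2\sqrt\kappa$ sample complexity of \citet{vbs} is optimal under~\eqref{eq:sgc} alone, while convex terms lower it to $\min\{B\kappa,B^{3/2}\sqrt\kappa\}$.

\end{document}
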